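# Online Submodular Minimization with Classical and Quantum Evaluation Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

In online convex optimization, a constant number of quantum evaluation queries can replace the gradient. The known method evaluates the loss on a tiny neighbourhood of a point, so it is unavailable when decisions are discrete. We study online minimization of submodular functions on $n$ elements, the basic discrete convex problem, with exact evaluation queries that incur no loss.

For losses whose values lie in an interval of length $M$, we show that $O(\log n)$ expected classical queries give an unbiased estimate of any greedy subgradient of the Lovász extension, with second moment $O(M^2\log^2 n)$. The optimal expected regret $O(M\sqrt{nT})$ is therefore attained with $O(\log^3 n)$ expected queries per round, where earlier algorithms use order $n$. One query per round on average loses only a factor $O(\log^{3/2}n)$.

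For losses whose marginal values are bounded by $G$, quantum queries have a provable advantage. Once $T$ exceeds a constant, the optimal regret $O(Gn\sqrt T)$ requires $\Omega(n/\log n)$ classical queries per round. In contrast, $\lceil\sqrt T\rceil$ quantum queries per round suffice for every $n$, and a single quantum query per round gives regret $O(GnT^{2/3})$.

## 1 Introduction

Online convex optimization is a standard model of sequential decision making. Its algorithms usually receive a gradient of the loss in each round, although in many applications the loss can only be evaluated. This raises a basic question: how many evaluations are worth one gradient?

He, Yang, Zhang and Li [11] showed that $O(1)$ quantum evaluations per round suffice for $O(\sqrt T)$ regret. Their classical algorithm uses $O(n)$ evaluations in dimension $n$, and they asked for a classical lower bound. Both algorithms evaluate the loss on a region so small that the loss is almost linear there.

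Many decisions, such as which products to stock or which pixels to select, are subsets of a finite set. The role of convexity is then played by submodularity. Hazan and Kale [10] reduced online submodular minimization to online convex optimization through the Lovász extension. However, the oracle evaluates only the set function, and a value or a subgradient of the extension is computed from $n+1$ queries. Applying the quantum algorithm of [11] to the extension therefore saves nothing.

We show that the linear cost can nevertheless be avoided. When the range of the losses is bounded, polylogarithmically many *classical* evaluations are as good as full information. When the marginal values are bounded instead, classical algorithms need almost linearly many evaluations, while a number of quantum evaluations independent of $n$ suffices.

The main difficulty is cancellation. A subgradient lists the increments of the loss along a chain of $n+1$ sets. Two queries give the sum over any interval of the chain, but a large increment can be hidden by an opposite one next to it. Offline algorithms [1, 4] compute a subgradient once and then track its changes. This fails online, because the function changes in every round.

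We use two searches that leave the chain. The first follows a superadditive measure of curvature, and samples the difference between the given chain and a random one. The second finds large increments on the random chain, where submodularity prevents them from being hidden too often.

The rest of Section 1 gives the setting, the results and related work. Section 2 treats classical oracles and Section 3 treats quantum oracles. The upper bounds are proved in the text. The lemmas and Theorem 3 are proved in Appendix A.

### 1.1 Problem Setting and Our Results

Let $V=\{1,\dots,n\}$ with $n\ge2$. For $f:2^V\to\mathbb R$, write
$$\partial_jf(A)=f(A\cup\{j\})-f(A\setminus\{j\}).$$
The function is *submodular* if $\partial_jf(A)\ge\partial_jf(B)$ whenever $A\subseteq B$. It is *$M$-bounded* if $|f(A)-f(B)|\le M$ for all $A,B$. It is *$G$-Lipschitz* if $|\partial_jf(A)|\le G$ for all $j,A$. The player knows the horizon $T\ge2$ and the relevant bound $M$ or $G$.

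In round $t$ the adversary chooses a submodular loss $f_t$. This choice may depend on all earlier rounds, but not on the player's random choices in round $t$. The player chooses $S_t\subseteq V$, suffers $f_t(S_t)$, and may then query $f_t$ adaptively. As in [11], these queries incur no further loss. For $1\le s\le n$, define
$$\mathrm{regret}_{T,s}=\mathbb E\left[\sum_{t=1}^Tf_t(S_t)-\min_{|S|\le s}\sum_{t=1}^Tf_t(S)\right],\qquad \mathrm{regret}_T=\mathrm{regret}_{T,n}.$$
The size bound restricts only the comparator.

A classical oracle returns $f(S)$ exactly. A quantum oracle maps $|S\rangle|y\rangle$ to $|S\rangle|y+f(S)/G\rangle$. Here $f/G$ is represented exactly in binary fixed point, and addition is modulo a power of two that is at least $4$. We count only oracle queries.

**Result 1.** (Informal version of Theorems 1 and 2) For $M$-bounded submodular losses and $0<q\le\log_2^3n$, a classical algorithm with at most $q$ expected queries per round has regret $O\big(M\sqrt{nT\log^3n/q}\big)$.

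**Result 2.** (Informal version of Theorems 3 and 4) For $G$-Lipschitz submodular losses, a quantum algorithm with $q\ge1$ queries per round has regret $O\big(Gn(\sqrt T+T^{2/3}q^{-1/3})\big)$. Every classical algorithm with the same budget has regret $\Omega\big(Gn\min\{T,\sqrt{nT/(q\log n)}\}\big)$ in the worst case.

Even with full information, the worst-case regret is $\Omega(M\sqrt{nT})$ in the first setting for $T\ge n$, and $\Omega(Gn\sqrt T)$ in the second. Hence:

- For bounded range, one classical query per round on average gives optimal regret up to a factor $O(\log^{3/2}n)$.
- For bounded marginals, $\lceil\sqrt T\rceil$ quantum queries per round give optimal regret in every dimension. No classical budget independent of $n$ does so.

### 1.2 Related work

Hazan and Kale [10] obtain regret $O(M\sqrt{nT})$ by computing a whole subgradient in each round. Sampling $q$ of its coordinates uniformly gives $O(Mn\sqrt{T/q})$. Ito [12] studied such multiple-point feedback for stochastic losses, and proved that the factor $n$ is necessary when each loss may be queried only a constant number of times. Theorem 2 shows that the extra factor $\sqrt n$ disappears with polylogarithmically many queries. For general convex losses, by contrast, Duchi, Jordan, Wainwright and Wibisono [6] proved lower bounds with polynomial dependence on the dimension.

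For one fixed function, Chakrabarty, Lee, Sidford and Wong [4] and Axelrod, Liu and Sidford [1] sample differences between nearby subgradients by binary search. The latter work reaches error $\varepsilon M$ with $\tilde O(n/\varepsilon^2)$ queries, and also gives faster algorithms for sparse minimizers. We borrow their binary search over terms of one sign. Isolating a large coordinate by subsampling comes from streaming algorithms (see [16]). Estimating an inverse probability by a waiting time is the geometric resampling of Neu and Bartók [17]. The new steps are Lemmas 2 and 3, which make these tools apply to an arbitrary chain with no preprocessing.

Hamoudi, Rebentrost, Rosmanis and Santha [9] gave a quantum algorithm for approximate submodular minimization with $\tilde O(n^{5/4}/\varepsilon^{5/2})$ queries under a range bound. The closest work to Section 3 is that of Jiang, Sun, Yao, Ye, Zhang and Zhang [13], who obtain exponential quantum query speedups for offline submodular *maximization*.

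Reading many derivatives from one phase query goes back to Bernstein and Vazirani [3] and Jordan [14]. We combine this idea with randomized smoothing [5] and with the Fourier series underlying the shift rule of Theis [18].

## 2 Online submodular minimization with classical evaluation oracles

This section proves Result 1 and the classical lower bounds. We first reduce the problem to estimating a subgradient.

For an order $\sigma$ of $V$, let $\sigma_{<j}$ be the set of elements preceding $j$. The *greedy vector* $g^\sigma$ has entries $g^\sigma_j=\partial_jf(\sigma_{<j})$. The Lovász extension on $[0,1]^n$ is
$$\hat f(x)=\int_0^1f(\{j:x_j>\theta\})\,d\theta .$$
We use three standard facts about submodular functions [7, 15].

- **(F1)** If $\pi$ sorts $x\in[0,1]^n$ in decreasing order, then $\hat f(x)=f(\emptyset)+\langle g^\pi,x\rangle$.
- **(F2)** For every order $\sigma$ and every set $S$, $f(\emptyset)+\langle g^\sigma,\mathbf 1_S\rangle\le f(S)$.
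- **(F3)** If $\sigma$ sorts $y\in\mathbb R^n$ in decreasing order, then $\langle g^\sigma,y\rangle\ge\langle g^\pi,y\rangle$ for every order $\pi$.

Both our players run online gradient descent [19] with the rounding of [10].

**Algorithm 1** (step size $\eta$, initial point $x_1=0$). For $t=1,\dots,T$:

1. Draw $\theta$ uniformly from $[0,1]$ and play $S_t=\{j:x_{t,j}>\theta\}$.
2. Query $f_t$, using fresh randomness, to obtain a vector $\tilde g_t$.
3. Let $x_{t+1}$ be the Euclidean projection of $x_t-\eta\tilde g_t$ onto $[0,1]^n$.

**Lemma 1.** Suppose that, conditionally on the earlier rounds and on $f_t$, the vector $\tilde g_t$ has mean $\bar g_t$ and $\mathbb E\|\tilde g_t\|_2^2\le B^2$. Suppose also that
$$\hat f_t(x_t)-f_t(S)\le\langle\bar g_t,x_t-\mathbf 1_S\rangle+\beta\qquad\text{for all }S. \tag{1}$$
Then Algorithm 1 with $\eta=\sqrt s/(B\sqrt T)$ has $\mathrm{regret}_{T,s}\le2B\sqrt{sT}+\beta T$.

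By (F1) and (F2), the greedy vector of an order sorting $x_t$ satisfies (1) with $\beta=0$. It remains to estimate this vector cheaply.

### 2.1 Sampling a subgradient

Fix an $M$-bounded submodular $f$ and a target order $\pi$. By adding elements that do not affect $f$, assume $n=2^L$ with $L\ge2$. By relabelling, assume $\pi=(1,\dots,n)$.

Call the positions $n/4+1,\dots,3n/4$ *central*. For a uniformly random order $\sigma$, define
$$h_j=\mathbb E\big[g^\sigma_j\mid j\text{ has a central position in }\sigma\big].$$
We estimate $g^\pi-h$ and $h$ separately.

**Estimating $g^\pi-h$.** The *blocks of level $\ell$* are the $2^\ell$ consecutive intervals of $V$ of length $n/2^\ell$. For a block $J$, let $P_J$ be the set of elements to its left, and let $J'$ and $J''$ be its left and right halves.

Given an order $\sigma$, let $\sigma^\ell$ list the blocks of level $\ell$ from left to right, each in the order induced by $\sigma$. Then $\sigma^0=\sigma$ and $\sigma^L=\pi$, so
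$$g^\pi-g^\sigma=\sum_{\ell=0}^{L-1}d^\ell,\qquad d^\ell=g^{\sigma^{\ell+1}}-g^{\sigma^\ell}. \tag{2}$$

Fix $\ell<L$, and let $R$ be the union of the right halves of the blocks of level $\ell$. For a block $J$ of level at most $\ell$, define its *curvature*
$$c(J)=f\big(P_J\cup(J\cap R)\big)+f\big(P_J\cup(J\setminus R)\big)-f(P_J)-f(P_J\cup J).$$
For an element $j$, let $I$ be its block of level $\ell$. Let $H$ be the half of $I$ containing $j$, and let $\bar H$ be the other half. With $A_j=\sigma_{<j}\cap H$, define
$$w_j=\partial_jf(P_I\cup A_j)-\partial_jf(P_I\cup\bar H\cup A_j).$$

**Lemma 2.**

(a) We have $0\le c(J)\le2M$. If $J$ has level less than $\ell$, then $c(J')+c(J'')\le c(J)$.

(b) We have $|d^\ell_j|\le w_j$ for every $j$.

(c) For each half $H$ of a block $I$ of level $\ell$, we have $\sum_{j\in H}w_j=c(I)$. Every prefix sum of these weights, in the order induced by $\sigma$, can be computed with four queries.

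By Lemma 2, all probabilities in the next algorithm are valid.

**Algorithm 2** (output $X$).

1. Draw an order $\sigma$ and a level $\ell\in\{0,\dots,L-1\}$ uniformly.
2. With probability $c(V)/(2M)$, set $J=V$. Otherwise return $0$.
3. While $J$ has level less than $\ell$: move to $J'$ with probability $c(J')/c(J)$, move to $J''$ with probability $c(J'')/c(J)$, and otherwise return $0$.
4. Choose a half $H$ of $J$ uniformly. By binary search on prefix sums, draw $j\in H$ with probability $w_j/c(J)$.
5. If $j$ has a central position in $\sigma$, return $8LM\,(d_j^\ell/w_j)\,e_j$. Otherwise return $0$.

**Estimating $h$.** For $0\le k<L$, divide the positions $1,\dots,n$ into consecutive *windows* of length $2^k$.

The *winner* of a window in an order $\sigma$ is found by repeated halving. At each step, keep the half on which the sum of the entries of $g^\sigma$ has larger absolute value, breaking ties to the left. The winner is the last remaining element. Each sum is a difference of two values of $f$, so finding the winner takes $O(L)$ queries.

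Let $\sigma[j\to u]$ be the order obtained by moving $j$ to position $u$ and keeping the relative order of the other elements. For $|b|\le M$, let $\kappa(b)$ be the largest integer $k\ge1$ with $32M2^k\le n|b|$, or $0$ if there is none. Then
$$0\le\kappa(b)<L,\qquad n|b|/2^{\kappa(b)}<64M. \tag{3}$$

**Algorithm 3** (output $Y$).

1. Draw an order $\sigma$, a scale $k\in\{0,\dots,L-1\}$ and a window of length $2^k$ uniformly. Find the winner $j$.
2. Draw a central position $u$ uniformly and compute $b=g_j^{\sigma[j\to u]}$. If $\kappa(b)\ne k$, return $0$.
3. Draw independent uniform positions $u'\in\{1,\dots,n\}$ until $j$ wins its window of length $2^k$ in $\sigma[j\to u']$. Let $N$ be the number of draws.
4. Return $L\,(n/2^k)\,N\,b\,e_j$.

The next lemma shows that Step 3 ends quickly.

**Lemma 3.** Fix an order $\sigma$, an element $j$ and a central position $u$. Let $b=g_j^{\sigma[j\to u]}$ and $k=\kappa(b)$. Then for at least $n/8$ positions $u'$, the element $j$ wins its window of length $2^k$ in $\sigma[j\to u']$.

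**Theorem 1.** Let $f$ be an $M$-bounded submodular function and let $\pi$ be any order. The sum $\tilde g=X+Y$ of the outputs of Algorithms 2 and 3 has at most two nonzero entries, and
$$\mathbb E\tilde g=g^\pi,\qquad \mathbb E\|\tilde g\|_1^2=O(M^2\log^2n).$$
It is computed with $O(\log n)$ classical queries in expectation. For every integer $m\ge1$, the number of queries is $O(m\log n)$ with probability at least $1-(7/8)^m$.

*Proof.* In Algorithm 2, condition on $\sigma$ and $\ell$. The probabilities in Steps 2 and 3 telescope, so a block $I$ of level $\ell$ is reached with probability $c(I)/(2M)$. Element $j$ is therefore drawn with probability $w_j/(4M)$. If $w_j=0$, then $d_j^\ell=0$ by Lemma 2(b). Averaging over $\ell$ and using (2),
$$\mathbb E[X_j\mid\sigma]=2\cdot\mathbf 1[j\text{ is central in }\sigma]\,(g_j^\pi-g_j^\sigma).$$
Element $j$ is central with probability $1/2$, so $\mathbb EX=g^\pi-h$. Lemma 2(b) also gives $\|X\|_1\le8LM$.

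In Algorithm 3, regard $u$ as drawn at the start, and fix an element $j$. Condition on $u$ and on the relative order $\tau$ of $V\setminus\{j\}$ in $\sigma$. These determine $b=g_j^{\sigma[j\to u]}$. They also determine the fraction $\rho$ of positions at which $j$ wins its window of length $2^{\kappa(b)}$. By Lemma 3, $\rho\ge1/8$.

Under this conditioning, the position of $j$ in $\sigma$ is still uniform. So Step 3 is reached with element $j$ with probability
$$\frac1L\cdot\frac{2^{\kappa(b)}}n\cdot\rho .$$
On this event, $N$ is geometric with mean $1/\rho$. Hence $\mathbb E[Y_j\mid\tau,u]=b$. The order $\sigma[j\to u]$ is uniform among those in which $j$ is central, so $\mathbb EY_j=h_j$. This proves $\mathbb E\tilde g=g^\pi$.

Set $N=0$ if Step 3 is not reached. By (3), $\|Y\|_1\le64LMN$. Since $\rho\ge1/8$ whenever Step 3 is reached,
$$\mathbb EN\le8,\qquad \mathbb EN^2\le128,\qquad \Pr[N>m]\le(7/8)^m.$$
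This gives the second moment bound. Finally, Algorithm 2 makes $O(L)$ queries and Algorithm 3 makes $O(L(1+N))$. ∎

### 2.2 Losses with bounded range

**Theorem 2.** Suppose the losses are $M$-bounded and submodular, and fix $1\le s\le n$.

(a) For every $0<q\le\log_2^3n$, there is a classical algorithm with at most $q$ expected queries per round and
$$\mathrm{regret}_{T,s}=O\left(M\sqrt{sT\log^3n/q}\right).$$

(b) There is a classical algorithm that always makes $O(\log n\log T)$ queries per round and has $\mathrm{regret}_{T,s}=O(M\sqrt{sT}\log n)$.

*Proof.* In round $t$, apply Theorem 1 to $f_t$ and an order $\pi$ sorting $x_t$. Let $q_0=\Theta(\log n)$ bound the expected cost of one sample.

(a) If $q\ge q_0$, average $m=\lfloor q/q_0\rfloor$ independent samples. We have $\|g^\pi\|_2\le2M$ by (6) in Appendix A, so the average has second moment at most $4M^2+O(M^2\log^2n/m)$.

If $q<q_0$, take one sample with probability $q/q_0$ and multiply it by $q_0/q$. Otherwise use the zero vector.

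In both cases the estimate is unbiased and has second moment $O(M^2\log^3n/q)$. Apply Lemma 1 with $\beta=0$.

(b) One sample per round gives regret $O(M\sqrt{sT}\log n)$ by Lemma 1. Now stop Step 3 of Algorithm 3 after $\lceil16\ln T\rceil$ failed draws, and return $0$ in that case. This happens with probability at most $T^{-2}$ per round. The stopped and original games can thus be coupled to agree with probability at least $1-1/T$. The realized regret lies in $[-MT,MT]$, so its expectation changes by at most $2M$. ∎

**Remark.** Let $f=\mathbb E_\omega f_\omega$, where each $f_\omega$ is $M$-bounded and submodular. Run the algorithm of part (a) with $q=\log_2^3n$ on independent samples, and output a uniformly chosen $S_t$. This gives expected error $\varepsilon M$ against the best set of size at most $s$. It uses $O(s/\varepsilon^2)$ samples and $O(s\log^3n/\varepsilon^2)$ expected evaluations.

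### 2.3 Lower bounds

**Theorem 3.**

(a) Suppose a classical algorithm makes at most $q$ queries in every round, and let $K=\min\{2^q,n\}$. For some distribution of i.i.d. $M$-bounded submodular losses,
$$\mathrm{regret}_T\ge\frac M{16}\min\left\{T,\ n\sqrt{T/K}\right\}.$$

(b) Suppose a classical algorithm makes at most $qT$ queries in expectation, where $q>0$, and let $\Lambda=\min\{q\ln(2n+1),n\}$. For some distribution of i.i.d. $G$-Lipschitz submodular losses,
$$\mathrm{regret}_T\ge\frac{Gn}{56}\min\left\{T,\ \sqrt{nT/\Lambda}\right\}.$$

With $K=n$ and $\Lambda=n$, these bounds hold even if each loss is revealed in full after the play.

Part (a) is essentially Ito's lower bound [12], and is included for completeness. For large $T$, it shows that a strict per-round budget must be $\Omega(\log n)$ to come within a polylogarithmic factor of the optimal regret. The proof of part (b) uses the information bound of Barnes, Han and Özgür [2] for observations with few bits.

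## 3 Online submodular minimization with quantum evaluation oracles

This section completes Result 2. A $G$-Lipschitz loss can have $n$ marginals of size $G$, and Theorem 3(b) shows that few classical queries cannot follow them all. We estimate a smoothed greedy vector with one quantum query.

### 3.1 Estimating a subgradient with one query

Fix a width $r\in(0,1]$. Let $p(z)=\sin^2(\pi z/(2r))$ for $z\in[0,r]$, with $p(z)=0$ for $z<0$ and $p(z)=1$ for $z>r$. This distribution function satisfies
$$p'(z)=\frac\pi r\sqrt{p(z)(1-p(z))}. \tag{4}$$
The square root in (4) is also the factor by which a biased qubit weakens a phase signal. This is the reason for the choice of $p$.

**Algorithm 4** (input $x\in[0,1]^n$, output $\tilde g$).

1. Draw $\theta$ uniformly from $[-1,1]$. Independently, draw a positive odd integer $m$ with probability $8/(\pi^2m^2)$.
2. With $p_j=p(x_j-\theta)$, prepare $\bigotimes_j\big(\sqrt{1-p_j}\,|0\rangle+\sqrt{p_j}\,|1\rangle\big)$.
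3. Prepare the value register in the state proportional to $\sum_ye^{-i\pi my/2}|y\rangle$, and query the oracle once. This multiplies $|S\rangle$ by $e^{i\pi mf(S)/(2G)}$.
4. Measure the Pauli-$Y$ observable on each of the $n$ qubits, obtaining $o_1,\dots,o_n\in\{\pm1\}$.
5. Return the vector with entries
$$\tilde g_j=\frac{\pi G}r\,(-1)^{(m-1)/2}\,o_j\,\mathbf 1[0<x_j-\theta<r].$$

**Lemma 4.** Let $f$ be $G$-Lipschitz and submodular. The output of Algorithm 4 satisfies $\mathbb E\|\tilde g\|_2^2\le5nG^2/r$. Its mean $\bar g$ satisfies $\|\bar g\|_\infty\le G$ and
$$\hat f(x)-f(S)\le\langle\bar g,x-\mathbf 1_S\rangle+Gnr\qquad\text{for all }S.$$

### 3.2 Losses with bounded marginals

**Theorem 4.** For $G$-Lipschitz submodular losses and every integer $q\ge1$, there is a quantum algorithm with $q$ queries per round and
$$\mathrm{regret}_T\le Gn\left(2\sqrt T+6\,T^{2/3}q^{-1/3}\right). \tag{5}$$

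*Proof.* In Algorithm 1, let $\tilde g_t$ be the average of $q$ independent runs of Algorithm 4 at $x_t$. By Lemma 4, the hypotheses of Lemma 1 hold with
$$B^2=nG^2\left(1+\frac5{qr}\right),\qquad\beta=Gnr.$$
Taking $s=n$ gives
$$\mathrm{regret}_T\le2Gn\sqrt T+2Gn\sqrt{5T/(qr)}+GnrT.$$
Choose $r=(qT)^{-1/3}$ and use $2\sqrt5+1<6$. ∎

For $q=\lceil\sqrt T\rceil$, the bound (5) is at most $8Gn\sqrt T$. By Theorem 3(b), if $T>(56C)^2$, then a classical algorithm with regret at most $CGn\sqrt T$ needs
$$q\ge\frac n{(56C)^2\ln(2n+1)}.$$
There is also a separation for a single fixed function.

**Corollary 1.** For a $G$-Lipschitz submodular $f$ and $0<\varepsilon\le1/4$, a quantum algorithm with $\lceil(8/\varepsilon)^3\rceil$ queries outputs a set $S$ with $\mathbb Ef(S)\le\min f+\varepsilon Gn$. Every classical algorithm with this guarantee needs at least $n/(32\ln(2n+1))$ queries in the worst case.

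*Proof.* For the upper bound, apply Theorem 4 with $q=1$, $f_t=f$ and $T=\lceil(8/\varepsilon)^3\rceil$. Output a uniformly chosen $S_t$.

For the lower bound, take $f(S)=G\sum_{j\in S}z_j$ with independent uniform signs $z_j$. Then $\mathbb E\min f=-Gn/2$. Once its random choices are fixed, an algorithm with $Q$ queries has at most $(2n+1)^Q$ possible outputs. The maximal inequality for sub-Gaussian variables gives
$$\mathbb Ef(S)\ge-G\sqrt{2nQ\ln(2n+1)}.$$
The guarantee requires $\mathbb Ef(S)\le-Gn/4$, which gives the bound on $Q$. ∎

## 4 Conclusion

For submodular losses of bounded range, $O(\log n)$ expected classical evaluations provide a stochastic subgradient. The full-information regret then needs only polylogarithmically many expected queries per round. For losses with bounded marginals, classical algorithms need almost linearly many queries per round to reach the optimal regret, while the quantum query cost is independent of the dimension.

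Two questions remain open. We have not shown that the exponent $2/3$ in Theorem 4 is necessary, and polylogarithmically many quantum queries per round might give regret $\tilde O(Gn\sqrt T)$. The best power of $\log n$ in Theorem 2 is also unknown.

## A Proofs of lemmas and theorems

**Proof of Lemma 1.** Projection does not increase the distance to $\mathbf 1_S$. Expanding $\|x_t-\eta\tilde g_t-\mathbf 1_S\|_2^2$ and summing over $t$ gives, for every $S$ with $|S|\le s$,
$$\sum_t\langle\tilde g_t,x_t-\mathbf 1_S\rangle\le\frac s{2\eta}+\frac\eta2\sum_t\|\tilde g_t\|_2^2 .$$
Put $\zeta_t=\tilde g_t-\bar g_t$. By (1), simultaneously for all such $S$,
$$\sum_t\big(\hat f_t(x_t)-f_t(S)\big)\le\frac s{2\eta}+\frac\eta2\sum_t\|\tilde g_t\|_2^2-\sum_t\langle\zeta_t,x_t\rangle+\sqrt s\,\Big\|\sum_t\zeta_t\Big\|_2+\beta T.$$
The first two terms have total expectation at most $B\sqrt{sT}$. The $\zeta_t$ are martingale differences with second moments at most $B^2$. So the third term has mean zero, and the fourth has mean at most $B\sqrt{sT}$. Finally, $\mathbb Ef_t(S_t)=\mathbb E\hat f_t(x_t)$, because the threshold is independent of $f_t$ and $x_t$. ∎

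**Proof of Lemma 2.** (a) Submodularity gives $c(J)\ge0$, and boundedness gives $c(J)\le2M$.

Write $P=P_J$, so that $P_{J'}=P$ and $P_{J''}=P\cup J'$. For $U\in\{R,V\setminus R\}$, compare adding $J''\cap U$ to two nested sets:
$$f\big(P\cup(J\cap U)\big)-f\big(P\cup(J'\cap U)\big)\ \ge\ f\big(P\cup J'\cup(J''\cap U)\big)-f(P\cup J').$$
The left side minus the right side, summed over the two choices of $U$, equals $c(J)-c(J')-c(J'')$.

(b) The sets $\sigma^\ell_{<j}$ and $\sigma^{\ell+1}_{<j}$ both contain $P_I\cup A_j$ and are both contained in $P_I\cup\bar H\cup A_j$. By submodularity, the two corresponding marginals of $j$ lie in one interval of length $w_j$.

(c) Let $A$ be a prefix of $H$ in the order induced by $\sigma$. Both terms of $w_j$ telescope:
$$\sum_{j\in A}w_j=f(P_I\cup A)-f(P_I)-f(P_I\cup\bar H\cup A)+f(P_I\cup\bar H).$$
For $A=H$ this equals $c(I)$, since $I\cap R$ and $I\setminus R$ are the two halves of $I$. ∎

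**Proof of Lemma 3.** We first recall the standard bound
$$\|g^\nu\|_1\le2M\qquad\text{for every order }\nu. \tag{6}$$
Let $A$ index the positive entries of $g^\nu$. By (F2), they sum to at most $f(A)-f(\emptyset)\le M$. All entries sum to $f(V)-f(\emptyset)$, so the remaining entries sum to at least $f(V)-f(A)\ge-M$. This proves (6).

If $k=0$, every element wins its window. So assume $k\ge1$, which gives $|b|\ge32M2^k/n$.

Let $\mu(u')=g_j^{\sigma[j\to u']}$. By submodularity $\mu$ is nonincreasing, and $\mu(u)=b$. Since $u$ is central, $|\mu|\ge|b|$ on the first $n/4$ positions if $b>0$, and on the last $n/4$ positions if $b<0$.

For $i\ne j$, put
$$a_i=\big|g_i^{\sigma[j\to1]}\big|+\big|g_i^{\sigma[j\to n]}\big|.$$
By (6), $\sum_ia_i\le4M$. The predecessors of $i$ in $\sigma[j\to u']$ depend on $u'$ only through whether $j$ is among them. Therefore $|g_i^{\sigma[j\to u']}|\le a_i$ for every $u'$.

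Let $\tau_1,\dots,\tau_{n-1}$ list $V\setminus\{j\}$ in the order $\sigma$. When $j$ is placed anywhere in window number $z$, the other elements of that window are
$$\tau_{(z-1)2^k+1},\ \dots,\ \tau_{z2^k-1}.$$
These sets are disjoint for different $z$. Call a window *bad* if the $a_i$ over its set sum to at least $|b|$. There are at most $4M/|b|\le n/(8\cdot2^k)$ bad windows, and they cover at most $n/8$ positions.

Hence at least $n/8$ positions $u'$ satisfy $|\mu(u')|\ge|b|$ and lie in a window that is not bad. At such a position, the absolute value of the entry of $j$ exceeds the sum of the absolute values of all other entries in the window. By the triangle inequality, the half containing $j$ has strictly larger absolute sum at every halving step. So $j$ wins. ∎

**Proof of Lemma 4.** Let $\xi_1,\dots,\xi_n\in[0,r]$ be independent with distribution function $p$. Put $y=x-\xi$, and let $\sigma$ sort $y$ in decreasing order. Ties have probability zero. We first show that $\bar g=\mathbb Eg^\sigma$.

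For fixed $\theta$, the set $A_\theta=\{i:y_i>\theta\}$ contains each $i$ independently with probability $p(x_i-\theta)$. The variable $y_j$ has density $p'(x_j-\theta)$, supported in $[-1,1]$, and $\partial_jf(A_\theta)$ does not depend on $y_j$. Thus
$$\mathbb Eg_j^\sigma=\int_{-1}^1p'(x_j-\theta)\,\mathbb E\,\partial_jf(A_\theta)\,d\theta. \tag{7}$$

Let $\alpha_S$ be the amplitudes of the first $n$ qubits after Step 3. Then
$$\mathbb E[o_j\mid\theta,m]=2\,\mathrm{Im}\sum_{S\not\ni j}\overline{\alpha_S}\,\alpha_{S\cup\{j\}}=2\sqrt{p_j(1-p_j)}\ \mathbb E\sin\frac{\pi m\,\partial_jf(A_\theta)}{2G}.$$
The absolutely convergent Fourier series of the triangle wave gives
$$z=\sum_{m\ge1\text{ odd}}\frac8{\pi^2m^2}(-1)^{(m-1)/2}\sin\frac{\pi mz}2\qquad(|z|\le1).$$
Apply this with $z=\partial_jf(A_\theta)/G$, and use (4):
$$\mathbb E[\tilde g_j\mid\theta]=\frac{2\pi}r\sqrt{p_j(1-p_j)}\ \mathbb E\,\partial_jf(A_\theta)=2p'(x_j-\theta)\,\mathbb E\,\partial_jf(A_\theta).$$
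Since $\theta$ has density $1/2$, equation (7) gives $\bar g=\mathbb Eg^\sigma$. In particular, $\|\bar g\|_\infty\le G$.

Each entry $\tilde g_j$ has absolute value $\pi G/r$ with probability $r/2$, and is zero otherwise. So $\mathbb E\|\tilde g\|_2^2=\pi^2nG^2/(2r)\le5nG^2/r$.

Let $\pi_x$ sort $x$ in decreasing order. The entries of $g^{\pi_x}-g^\sigma$ sum to zero and have absolute value at most $2G$. By (F3), $\langle g^{\pi_x}-g^\sigma,y\rangle\le0$. Therefore
$$\langle g^{\pi_x}-g^\sigma,x\rangle\le\langle g^{\pi_x}-g^\sigma,\xi\rangle=\big\langle g^{\pi_x}-g^\sigma,\ \xi-\tfrac r2\mathbf 1_V\big\rangle\le Gnr.$$
With (F1) and (F2), this yields $\hat f(x)-f(S)\le\langle g^\sigma,x-\mathbf 1_S\rangle+Gnr$. Taking expectations completes the proof. ∎

**Proof of Theorem 3.** We use Assouad's method (see [8]). For each $v\in\{\pm1\}^n$, we construct i.i.d. modular losses with
$$\mathbb Ef_t(S)=a\sum_{j\in S}v_j$$
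for some $a>0$. Let $P_v$ be the law of the player's random choices and all its observations. Let $v^j$ be $v$ with sign $j$ flipped. We claim that
$$\sum_j\mathrm{KL}(P_v\|P_{v^j})\le\frac n2\ \text{ for all }v\quad\Longrightarrow\quad\max_v\mathrm{regret}_T\ge\frac{anT}4. \tag{8}$$

Put $S_v=\{j:v_j=-1\}$. The regret is at least $a\sum_t\mathbb E|S_t\triangle S_v|$. For each $t$ and $j$,
$$P_v[j\in S_t\triangle S_v]+P_{v^j}[j\in S_t\triangle S_{v^j}]\ge1-\mathrm{TV}(P_v,P_{v^j}).$$
By Pinsker's and Jensen's inequalities, the average of this total variation distance over $v$ and $j$ is at most $1/2$. Averaging proves (8).

Given the player's random choices and the earlier rounds, the queries of one round form a decision tree. Write $Q_v(E)$ for the probability of reaching its leaf $E$. By the chain rule and $\mathrm{KL}\le\chi^2$, the sum in (8) is at most the $P_v$-expectation of the sum, over all rounds, of
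$$D=\sum_E\sum_j\frac{(Q_v(E)-Q_{v^j}(E))^2}{Q_{v^j}(E)}.$$
Below, $\Delta\in(0,1/2]$ is a parameter.

(a) Let $f_t(S)=Mz\,\mathbf 1[i\in S]$, where $i$ is uniform in $V$ and, given $i$, the sign $z$ has mean $\Delta v_i$. Then $a=M\Delta/n$.

The probability of the leaf with only zero answers does not depend on $v$. Every other reachable leaf is an event $\{z=z_0,\ i\in C\}$, and there are at most $K$ such leaves for each $z_0$. Such a leaf has probability at least $|C|/(4n)$ under every sign vector. Flipping $v_j$ changes its probability by $\Delta/n$ if $j\in C$, and by zero otherwise. Hence $D\le8K\Delta^2/n$.

Choose $\Delta=\min\{1/2,\ n/(4\sqrt{KT})\}$ and apply (8).

(b) Let $f_t(S)=G\sum_{j\in S}z_j$, where the $z_j$ are independent signs with means $\Delta v_j$. Then $a=G\Delta$. The likelihood ratio of $z$ under $v^j$ relative to $v$ is $1+\phi_j$, where
$$\phi_j=\frac{-2\Delta v_jz_j}{1+\Delta v_jz_j}.$$
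Under $v$, the $\phi_j$ are independent with mean zero. They satisfy $|\phi_j|\le4\Delta$ and $1+\phi_j\ge1/3$.

For a reachable leaf $E$, put $\gamma=\mathbb E_v[\phi\mid E]$, so that $Q_{v^j}(E)=Q_v(E)(1+\gamma_j)$. Jensen's inequality and Hoeffding's lemma give, for every $\lambda\in\mathbb R^n$,
$$Q_v(E)\,e^{\langle\lambda,\gamma\rangle}\le\mathbb E_ve^{\langle\lambda,\phi\rangle}\le e^{8\Delta^2\|\lambda\|_2^2}.$$
Taking $\lambda=\gamma/(16\Delta^2)$ yields $\|\gamma\|_2^2\le32\Delta^2\ln(1/Q_v(E))$. Since $1+\gamma_j\ge1/3$,
$$D\le96\Delta^2\sum_EQ_v(E)\ln\frac1{Q_v(E)}.$$
The last sum is the entropy of the leaf. It is at most $n$, because the leaf is a function of $z$. Each query has at most $2n+1$ possible answers, so by the source coding bound the entropy is also at most $\ln(2n+1)$ times the expected number of queries in the round.

The sum in (8) is therefore at most $96\Delta^2\Lambda T$. Choose $\Delta=\min\{1/2,\sqrt{n/(192\Lambda T)}\}$ and apply (8).

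In both constructions, the $n$ singleton queries reveal the loss completely. Taking $q=n$ gives the full-information statements. ∎
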